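# Winner Determination for the Utilitarian and Egalitarian EJR Rules Is $\Theta_3^p$-Complete

Claude

*Autonomous unpublished manuscript*

**Abstract.** Aziz et al. proposed to select, among the committees that provide (extended) justified representation, one that maximizes either the total or the minimum number of approved members, and asked for the complexity of the resulting rules. We show that winner determination is $\Theta_3^p$-complete for both the utilitarian and the egalitarian EJR rule, and $\Theta_2^p$-complete for the utilitarian JR rule. The hardness survives approximation. A known polynomial-time rule provides EJR and approximates the utilitarian optimum within $2/\sqrt k-1/k$, where $k$ is the committee size. For every fixed $\varepsilon>0$, improving this ratio by a factor of $1+k^{\varepsilon-1}$ is $\Sigma_2^p$-hard for EJR and NP-hard for JR. For the egalitarian EJR rule, it is $\Sigma_2^p$-hard to distinguish an optimum of $0$ from an optimum of at least $k^{1/2-\varepsilon}$. Throughout, $k$ is part of the input and the number of voters is unrestricted. Our hardness results for EJR also hold for core stability.

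## 1 Introduction

In approval-based committee voting, each of $n$ voters names the candidates she finds acceptable, and $k$ candidates are elected. The standard fairness requirements in this setting are *justified representation* (JR) and *extended justified representation* (EJR), both due to Aziz et al. (2017). These axioms usually admit many committees, so it is natural to ask for the best one. Aziz et al. close their paper by suggesting two ways of doing so. The *utilitarian (E)JR rule* maximizes the total number of approvals subject to the axiom. The *egalitarian (E)JR rule* maximizes, subject to the axiom, the number of representatives of the worst-off voter. They leave the complexity of these rules open.

Some of the answer is known. An EJR committee can be found in polynomial time (Aziz et al., 2018), but maximizing the number of approvals subject to JR is NP-hard (Bredereck et al., 2019), even to approximate within a factor of $k^{1/2-\varepsilon}$ (Elkind et al., 2022). On the positive side, Brill and Peters (2024) efficiently find an EJR committee whose score is at least a fraction
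$$\gamma_k=\frac{2}{\sqrt k}-\frac1k$$
of the optimum.

These results do not separate the two axioms. The JR rules can be computed with polynomially many calls to a SAT or integer programming solver. One may hope that the same is true for EJR. Checking EJR is coNP-complete, but this does not prevent us from finding EJR committees efficiently.

In this paper, we show that optimization under EJR lies a full level higher in the polynomial hierarchy. Winner determination is $\Theta_3^p$-complete for both EJR rules, whereas it is $\Theta_2^p$-complete for the utilitarian JR rule. Unless the hierarchy collapses, therefore, no polynomial-time algorithm with an NP oracle computes either EJR rule, however ties are broken.

We then show that such an oracle is of little use for approximation. The following statements hold for every fixed $\varepsilon>0$.

- For the utilitarian EJR rule, achieving the ratio $(1+k^{\varepsilon-1})\gamma_k$ is $\Sigma_2^p$-hard. Thus neither term of the Brill–Peters ratio can be improved. For JR, the same task is NP-hard.
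- For the egalitarian EJR rule, it is $\Sigma_2^p$-hard to tell whether the worst-off voter can get $k^{1/2-\varepsilon}$ representatives or must get none.
- It is $\Sigma_2^p$-hard to tell whether some EJR committee represents all voters, or every EJR committee represents at most a fraction $2\sqrt2-2+\varepsilon\approx0.83$ of them.

All of these results come from one construction. It is a group of voters who are owed their full proportional share of seats, unless the committee contains a solution to a given succinct hitting set problem. In our elections $k$ grows with the input, and $n$ is larger than $k$ by a polynomial factor. We do not determine the exact complexity of the egalitarian JR rule.

## 2 Preliminaries

An *election* consists of a set $N$ of $n$ voters, a set $C$ of candidates, a ballot $A_i\subseteq C$ for each voter $i$, and a positive integer $k\le|C|$. A *committee* is a set $W\subseteq C$ of size $k$. The *utility* of voter $i$ is $|A_i\cap W|$, and she is *represented* if her utility is positive. The *score* of a candidate is the number of voters who approve him. The score of a committee is the sum of its members' scores. We write $[h]=\{1,\dots,h\}$.

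### 2.1 Axioms and Rules

**Definition 1.** A committee $W$ provides *$\ell$-JR* if every group of at least $\ell n/k$ voters with at least $\ell$ commonly approved candidates contains a voter with utility at least $\ell$. It provides *JR* if it provides $1$-JR, and *EJR* if it provides $\ell$-JR for all $\ell\in[k]$. It is *core stable* if, for every non-empty $T\subseteq C$, fewer than $|T|\,n/k$ voters $i$ satisfy $|A_i\cap T|>|A_i\cap W|$.

Core stability implies EJR, which implies JR.

A committee is *optimal* for the utilitarian (E)JR rule if it has the highest score among the committees that provide (E)JR. It is optimal for the egalitarian (E)JR rule if it has the highest minimum utility among them. *Winner determination* is the problem of deciding whether a given candidate belongs to some optimal committee.

### 2.2 Computational Complexity

A problem is in $\Theta_2^p$ if it can be solved in polynomial time with one round of parallel queries to an NP oracle. The class $\Theta_3^p$ is defined in the same way with a $\Sigma_2^p$ oracle (Wagner, 1990). If a $\Sigma_2^p$-hard problem can be solved in polynomial time with an NP oracle, then the polynomial hierarchy collapses to $\mathrm{P}^{\mathrm{NP}}$.

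**Proposition 1.** *Winner determination is in $\Theta_3^p$ for the two EJR rules, and in $\Theta_2^p$ for the two JR rules.*

*Proof.* Both objectives take values in $\{0,\dots,nk\}$. For each such value $v$, we ask whether some EJR committee achieves at least $v$, and whether some EJR committee containing the given candidate does. A violation of EJR has a short certificate, so these are $\Sigma_2^p$ queries. The candidate is in an optimal committee exactly when the two queries receive the same answer for every $v$. JR can be checked in polynomial time (Aziz et al., 2017), so for JR the queries are in NP. ∎

## 3 Blocking Sets

Our reductions start from a problem about bipartite graphs.

**Definition 2 (Biclique system).** A *system* $\mathcal B$ consists of a bipartite graph with parts $L\neq\emptyset$ and $R$, positive integers $\ell$ and $a$ written in unary, and a set $U$ of *switches*. Each switch *covers* a subset of $R$. We call $\ell$ the *order* of $\mathcal B$.

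A *biclique* is a complete bipartite subgraph with $\ell$ vertices in $L$ and $a$ vertices in $R$. A set $S\subseteq U$ is *blocking* if every biclique has a vertex covered by a switch in $S$. We assume that $U$ is blocking, and write $\mu(\mathcal B)$ for the minimum size of a blocking set.

We will use two operations on systems.

- To *pad* a system, we add to $L$ a vertex adjacent to all of $R$ and increase $\ell$ by one. This does not change which subsets of $R$ occur in bicliques, so the blocking sets stay the same.
- The *sum* of $M$ copies of a system is their disjoint union, with the same $\ell$ and $a$. Every biclique lies within one copy, so $\mu$ is multiplied by $M$.

Systems can express hitting set problems of exponential size. A family $\mathcal F$ of non-empty subsets of $U$ is *given succinctly* by a CNF formula $\Phi$, whose variables include $U$, if the members of $\mathcal F$ are the sets of variables from $U$ that are true in the satisfying assignments of $\Phi$. By the Cook–Levin theorem, we can construct such a formula whenever membership in $\mathcal F$ has efficiently checkable certificates of polynomial size.

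**Lemma 1.** *Given $\mathcal F$ succinctly, we can construct in polynomial time a system with switch set $U$ whose blocking sets are exactly the hitting sets of $\mathcal F$. If $\mathcal F$ is non-empty and listed explicitly, the system can be chosen to have order $1$.*

*Proof.* In the explicit case, let $L$ and $R$ be copies of $\mathcal F$ joined by the natural perfect matching. Set $\ell=a=1$, and let each $u\in U$ cover the sets that contain it.

In the succinct case, let $r$ be the number of clauses of $\Phi$, and let $L$ be the set of occurrences of literals in $\Phi$. By repeating a clause and a literal, we may assume that $r\ge2$ and $|L|>r$. Let $R$ consist of the pairs of occurrences that lie in different clauses and do not contradict each other. Join $o\in L$ to $e\in R$ if $o\notin e$, and set $\ell=|L|-r$ and $a=\binom r2$. A switch $u$ covers the pairs that contain an occurrence of the positive literal $u$.

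In a biclique $(L',R')$, the $\binom r2$ pairs in $R'$ lie inside the $r$-element set $L\setminus L'$. Hence they are all the pairs in this set. Bicliques therefore correspond exactly to consistent selections of one literal from each clause.

A biclique has no vertex covered by $S$ if and only if its selection contains no positive literal $u\in S$. Such a selection exists if and only if $\Phi$ has a satisfying assignment in which all variables in $S$ are false. This is the case exactly when $S$ misses a member of $\mathcal F$. ∎

**Lemma 2.**

1. *Given a system and a positive integer $\sigma$ with $\mu\in\{\sigma,\sigma+1\}$, it is $\Sigma_2^p$-hard to decide whether $\mu=\sigma$.*
2. *Given a system and a switch $u^*$ that lies in either all or none of the minimum blocking sets, it is $\Theta_3^p$-hard to decide whether it lies in all of them.*

*For systems of order $1$, these problems are NP-hard and $\Theta_2^p$-hard, respectively.*

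*Proof.* By Lemma 1, it suffices to construct suitable families. We write $\tau(\mathcal F)$ for the minimum size of a hitting set of $\mathcal F$.

(1) Consider a sentence $\exists x_1,\dots,x_\sigma\,\forall y\;\neg\theta(x,y)$, where $\theta$ is a Boolean formula. We define a family on the $2\sigma$ literals over $x_1,\dots,x_\sigma$. It contains the pairs $\{x_i,\neg x_i\}$. For each assignment $x$ such that $\theta(x,\cdot)$ is satisfiable, it also contains the set of literals that are false under $x$. This family can be given succinctly.

Hitting the pairs takes at least $\sigma$ literals. A set that does so with exactly $\sigma$ literals consists of the literals that are true under some assignment $x^*$. It meets the set associated with $x$ if and only if $x\ne x^*$. Hence $\tau=\sigma$ if and only if the sentence is true. Moreover, $\{x_1,\dots,x_\sigma,\neg x_1\}$ is always a hitting set, so $\tau\le\sigma+1$.

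For order $1$, we start from a CNF formula with $\sigma$ variables. We list the pairs $\{x_i,\neg x_i\}$ and the sets $Q\cup\{o\}$, where $Q$ ranges over the clauses and $o$ is one new element. Then $\tau=\sigma$ if the formula is satisfiable, and $\tau=\sigma+1$ otherwise.

(2) Suppose that a polynomial-time machine makes $r$ parallel $\Sigma_2^p$ queries on a given input, and that $c$ of them are yes-instances. For $j=0,\dots,r$, consider the following $\Sigma_2^p$ statements.

- $\varphi_j$: at least $j+1$ of the queries are yes-instances.
- $\psi_j$: either $\varphi_j$ holds, or there is a set of $j$ queries, all yes-instances, such that the machine accepts when exactly these queries are answered positively.

Exactly $c$ of the statements $\varphi_j$ are true. The statement $\psi_j$ is true for $j<c$ and false for $j>c$, while $\psi_c$ is true if and only if the machine accepts. Thus the machine accepts if and only if more $\psi_j$ than $\varphi_j$ are true.

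We apply the construction from part (1) to each statement, adding unused variables so that $\sigma$ is the same for all of them. Let $\mathcal F_\varphi$ and $\mathcal F_\psi$ be the disjoint unions of the resulting families for the $\varphi_j$ and for the $\psi_j$. The machine accepts if and only if $\tau(\mathcal F_\psi)<\tau(\mathcal F_\varphi)$.

Let $\mathcal F_1$ consist of two copies of $\mathcal F_\psi$ and a singleton $\{u^*\}$, and let $\mathcal F_2$ consist of two copies of $\mathcal F_\varphi$. All ground sets are disjoint. Then $\tau(\mathcal F_1)$ is odd and $\tau(\mathcal F_2)$ is even, and $\tau(\mathcal F_1)<\tau(\mathcal F_2)$ exactly when the machine accepts. Finally, let
$$\mathcal F=\{Z_1\cup Z_2\mid Z_1\in\mathcal F_1,\ Z_2\in\mathcal F_2\}.$$
A set hits $\mathcal F$ if and only if it hits $\mathcal F_1$ or hits $\mathcal F_2$. So the minimum hitting sets of $\mathcal F$ are those of the family with the smaller value of $\tau$. All of them contain $u^*$ if the machine accepts, and none does otherwise.

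The family $\mathcal F$ can be given succinctly. If the queries are in NP, we use the explicit families from part (1), and then $\mathcal F$ has polynomial size. ∎

## 4 Blocking Sets and Justified Representation

We will now turn a system into a part of an election. The integer $q$ below will be equal to $n/k$.

**Definition 3 (Gadget).** Let $\mathcal B$ be a system, and let $h\ge1$ and $q>a$ be integers. The gadget $G(\mathcal B,h)$ has the following candidates:

- the switches $U$;
- a set $F$ of $\ell-1$ *fillers*;
- for each $b\in[h]$, a set $L_b$ of *local* candidates, consisting of $\ell$ disjoint copies $L_{b,1},\dots,L_{b,\ell}$ of $L$.

It has the following voters:

- $(\ell-1)q$ voters with ballot $F$;
- for each $b\in[h]$, a set $D_b$ of $\ell q-a$ voters with ballot $L_b$;
- for each $b\in[h]$ and $j\in[\ell]$, a copy $R_{b,j}$ of $R$. Each of these *vertex voters* approves her neighbors in $L_{b,j}$, all fillers, and the switches that cover her.

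The voters and candidates with index $b$ form *block* $b$. The *weight* of the gadget is $w=h\ell+\ell-1$.

Apart from the vertex voters, the gadget has $wq-ha$ voters. The number of vertex voters does not depend on $q$. So for large $q$, the gadget's proportional share is about $w$ seats.

Each of our elections has $n=kq$ voters and contains one or two disjoint gadgets with the same $q$. The remaining voters are called *outside voters*, and they never approve local candidates. We write $\rho$ for the total number of vertex voters. The next two lemmas apply to any election of this form.

**Lemma 3.** *Consider a gadget of order $\ell$. Suppose that $W$ provides EJR, or that $\ell=1$ and $W$ provides JR. Then:*

1. *$F\subseteq W$, and $|W\cap L_b|\ge\ell-1$ for all $b$.*
2. *If $W\cap U$ is not blocking, then $|W\cap L_b|\ge\ell$ for all $b$.*
3. *$W$ contains at least $\min\{w,\;w-h+\mu\}$ candidates of the gadget. If $\mu<h$ and this bound is attained, then $W\cap U$ is a minimum blocking set.*

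*Proof.* The first claim is trivial for $\ell=1$. For $\ell>1$, apply $(\ell-1)$-JR to the voters with ballot $F$ and to each $D_b$.

For the second claim, suppose that $|W\cap L_b|<\ell$. Then $W\cap L_{b,j}=\emptyset$ for some $j$. Take a biclique $(L',R')$ with no vertex covered by $W\cap U$, and place it in the copy $(L_{b,j},R_{b,j})$. The group $D_b\cup R'$ has $\ell q$ voters, all of whom approve the $\ell$ candidates in $L'$. The voters in $D_b$ have utility less than $\ell$. So do the voters in $R'$, because the only members of $W$ they approve are fillers. This violates $\ell$-JR.

Consequently, $W$ contains at least $w$ candidates of the gadget if $W\cap U$ is not blocking. In every case it contains at least $w-h+|W\cap U|$ of them. The third claim follows. ∎

The $\ell$ copies of the graph in each block are needed because $D_b$ is always owed $\ell-1$ seats. With a single copy, these seats could be used to satisfy the vertex voters.

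We say that a set of candidates *closes* a gadget if it contains $F$, a blocking set, and at least $\ell-1$ candidates from each $L_b$. A smallest closing set has $w-h+\mu$ elements.

**Lemma 4.** *Suppose that a committee $W$ closes every gadget. Suppose also that, for every integer $y\ge1$, fewer than $yq-\rho$ outside voters $i$ satisfy both $A_i\not\subseteq W$ and $|A_i\cap W|<y$. Then $W$ is core stable.*

*Proof.* Fix a non-empty set $T\subseteq C$, and say that voter $i$ *gains* if $|A_i\cap T|>|A_i\cap W|$. A voter whose ballot is contained in $W$ does not gain. In particular, voters with ballot $F$ do not gain.

Call a block $b$ of a gadget of order $\ell$ *active* if $|T\cap L_b|\ge\ell$. The voters in $D_b$ can gain only if $b$ is active. Let $x$ be the sum, over all active blocks, of the orders of their gadgets, and let $y=|T|-x\ge0$.

Suppose first that $y\ge1$. Then $T$ contains at most $y$ non-local candidates, so every outside voter who gains has utility less than $y$. The number of voters who gain is therefore less than $xq+\rho+(yq-\rho)=|T|q$.

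Now suppose that $y=0$. Then $T$ consists of exactly $\ell$ local candidates from each active block, and no outside voter gains. A vertex voter in block $b$ already approves $\ell-1$ fillers in $W$. So she gains only if $b$ is active, she approves all $\ell$ candidates in $T\cap L_b$, and no switch in $W$ covers her.

All such voters in block $b$ lie in the same copy of $R$. If there were $a$ of them, they would form a biclique with $T\cap L_b$, contradicting the fact that $W\cap U$ is blocking. Hence each active block has fewer than $\ell q$ voters who gain, and the other blocks have none. There is at least one active block, so fewer than $|T|q$ voters gain. ∎

**Example 1.** Let $\mathcal M_s$ be the system with $\ell=a=1$ whose graph is a perfect matching with $s$ edges. It has one switch for each vertex of $R$, covering only that vertex. Its only blocking set consists of all $s$ switches. Thus, a JR committee that omits a single switch of $G(\mathcal M_s,K)$ must contain $K$ local candidates. Each of these has score exactly $q$.

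## 5 Winner Determination

To obtain hardness, we make seats outside the gadget desirable. An optimal committee must then close the gadget as cheaply as possible.

**Theorem 1.** *Winner determination is $\Theta_3^p$-complete for the utilitarian EJR rule and $\Theta_2^p$-complete for the utilitarian JR rule. Hardness holds even if the given candidate belongs to either all or none of the optimal committees.*

*Proof.* Membership follows from Proposition 1. For hardness, take $\mathcal B$ and $u^*$ from Lemma 2(2), with order $1$ in the case of JR. We use the gadget $G(\mathcal B,h)$ with $h=|U|+1>\mu$, and set
$$t=w(\ell+1)+1,\qquad k=w+t,\qquad q=\rho+ha+1.$$
We add a set $Z$ of $k$ new candidates and $m=tq+ha-\rho$ outside voters with ballot $Z$. Then $n=kq$. Each candidate in $Z$ has score $m>w(\ell+1)q$, and each candidate of the gadget has score at most $(\ell+1)q$.

Let $z=k-(w-h+\mu)$, and note that $z\ge t+1$. By Lemma 3, a committee that provides the axiom contains at most $z$ members of $Z$.

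Consider the committee formed by a smallest closing set and $z$ members of $Z$. It satisfies the hypothesis of Lemma 4. Indeed, for $y\le t+1$ no outside voter has utility less than $y$, and $\rho<q$. For larger $y$ we have $m<yq-\rho$. So this committee is core stable, and its score is at least $zm$.

On the other hand, $k-z+1\le w$. Hence a committee with fewer than $z$ members of $Z$ has score at most
$$(z-1)m+w(\ell+1)q<zm.$$
Every optimal committee $W$ therefore contains exactly $z$ members of $Z$. By Lemma 3(3), $W\cap U$ is a minimum blocking set. So $u^*$ lies in all optimal committees if it lies in all minimum blocking sets, and in none of them otherwise. ∎

For the egalitarian rule, we pad the system so that the gadget's voters are never worse off than the outside voters.

**Theorem 2.** *Winner determination is $\Theta_3^p$-complete for the egalitarian EJR rule. Hardness holds even if the given candidate belongs to either all or none of the optimal committees.*

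*Proof.* Membership again follows from Proposition 1. Take $\mathcal B$ and $u^*$ from Lemma 2(2), set $h=|U|+1$, and pad $\mathcal B$ until $\ell\ge h+2$. We use the gadget $G(\mathcal B,h)$ with
$$k=w+1,\qquad q=\rho+ha+1.$$
We add a set $Z$ of $k$ new candidates and $q+ha-\rho=2ha+1$ outside voters with ballot $Z$. Then $n=kq$.

Let $g=h+1-\mu$, so that $2\le g\le\ell-1$. By Lemma 3, an EJR committee contains at most $g$ members of $Z$. Its minimum utility is therefore at most $g$.

Consider the committee formed by a smallest closing set and $g$ members of $Z$. Every voter of the gadget has utility at least $\ell-1$, so the minimum utility is $g$. All outside voters are represented, there are fewer than $2q-\rho$ of them, and $\rho<q$. Hence this committee is core stable by Lemma 4.

Every optimal committee $W$ thus contains exactly $g$ members of $Z$. By Lemma 3(3), $W\cap U$ is a minimum blocking set, and we conclude as before. ∎

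## 6 Approximation

In this section, we start from a system as in Lemma 2(1). We speak of a *yes-instance* if $\mu=\sigma$ and of a *no-instance* if $\mu=\sigma+1$. The gadget $G(\mathcal B,\sigma+1)$ can be closed with $w-1$ candidates in a yes-instance. In a no-instance, it takes at least $w$ seats in every EJR committee. Our task is to magnify this difference of one seat.

### 6.1 The Utilitarian Rules

Brill and Peters (2024, Theorem 9) show that the Greedy Justified Candidate Rule, completed with the highest-scoring remaining candidates, achieves at least $\gamma_k$ times the maximum score of any committee. This rule provides EJR and runs in polynomial time. In particular, it is a $\gamma_k$-approximation for both utilitarian rules. It turns out that there is almost no room for improvement.

**Theorem 3.** *Fix $\varepsilon>0$. Given an election and an integer $Y$, it is $\Sigma_2^p$-hard to distinguish between the following cases:*

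1. *some core stable committee has score at least $Y$;*
2. *every EJR committee has score less than $(1+k^{\varepsilon-1})\gamma_kY$.*

*If EJR is replaced by JR in the second case, the problem is NP-hard.*

*Proof.* We may assume that $\varepsilon\le\frac12$. The first gadget is $G(\mathcal B,h)$ with $h=\sigma+1$, where $\mathcal B$ has order $1$ in the case of JR. Let $w$ be its weight and $\ell$ its order. Let $t$ be the least positive integer such that $k=t^2$ satisfies $k^\varepsilon>4w\ell$. Then $k$ is polynomially bounded and $t>4w\ell$.

The second gadget is $G(\mathcal M_s,K)$ from Example 1, with
$$s=k-w+1,\qquad K=k-w-t.$$
We call its switches *popular*. Set $\delta=\rho+ha+K$ and $q=k\delta$, and add $tq+ha+K-\rho$ outside voters who approve exactly the popular candidates. Then $n=kq$.

Each popular candidate is approved by the outside voters and by $K\le\rho$ vertex voters, so his score lies between $tq-\delta$ and $tq+\delta$. Each candidate of the first gadget has score at most $\ell q+\delta$. Each local candidate of the second gadget has score $q$. Let $Y=(k-w)tq$.

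In a yes-instance, we close the first gadget with $w-1$ candidates and elect all $s$ popular candidates. This closes the second gadget as well. The ballot of every outside voter is contained in the committee, so the committee is core stable by Lemma 4. Its score is at least $s(tq-\delta)\ge(st-1)q\ge Y$.

In a no-instance, a committee that provides the axiom contains at least $w$ candidates of the first gadget. It therefore omits a popular candidate. By Lemma 3(2), it contains at least $K$ local candidates of the second gadget. This leaves $t$ seats, so its score is at most
$$w(\ell q+\delta)+Kq+t(tq+\delta)\le(w\ell+K+k+1)q\le(2k-t+w\ell)q.$$
Let $\eta=w\ell/k\le\frac14$. Since $\gamma_k=\frac{2k-t}{kt}$, the ratio of this bound to $Y$ is
$$\frac{2k-t+w\ell}{(k-w)t}\le\gamma_k\,\frac{1+\eta}{1-\eta}\le\gamma_k(1+4\eta)<\gamma_k(1+k^{\varepsilon-1}).\qquad∎$$

For $\varepsilon<\frac12$, the term $k^{\varepsilon-1}\gamma_k$ is $o(1/k)$. Hence, unless the hierarchy collapses, no polynomial-time algorithm with an NP oracle approximates the utilitarian EJR rule within $2/\sqrt k-c/k$ for any constant $c<1$. The same holds for the utilitarian JR rule and algorithms without an oracle, unless $\mathrm P=\mathrm{NP}$.

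### 6.2 The Egalitarian EJR Rule

A committee that represents every voter always provides JR. Aziz et al. (2017) observe that EJR, in contrast, can conflict with representing everyone. We show that this conflict is hard to recognize, which rules out any multiplicative approximation of the egalitarian EJR rule.

**Theorem 4.** *Fix $\varepsilon\in(0,\frac12)$. It is $\Sigma_2^p$-hard to distinguish between the following cases:*

1. *some core stable committee gives every voter utility at least $k^{1/2-\varepsilon}$;*
2. *every EJR committee leaves some voter unrepresented.*

*Proof.* Let $g$ be the least integer that is at least the order of $\mathcal B$ and at least $(6\sigma+6)^{1/(4\varepsilon)}$. Take the sum of $2g$ copies of $\mathcal B$, and pad it to order $\ell=g+1$. We use the gadget for this system with $h=2g(\sigma+1)$.

As in the proof of Theorem 2, we set $k=w+1$ and $q=\rho+ha+1$, and add $2ha+1$ outside voters. This time we split them into two non-empty groups, with disjoint ballots $Z_1$ and $Z_2$ of $k$ new candidates each. We have $k=(h+1)\ell\le(6\sigma+6)g^2$, and hence $g\ge k^{1/2-\varepsilon}$.

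In a no-instance, the new system has $\mu=h$. An EJR committee then contains at least $w=k-1$ candidates of the gadget, so one of the two groups is unrepresented.

In a yes-instance, the new system has $\mu=h-2g$, so the gadget can be closed with $w-2g$ candidates. We fill the remaining seats with $g$ members of $Z_1$ and $g+1$ members of $Z_2$. Every voter now has utility at least $g$. Lemma 4 applies as in the proof of Theorem 2. ∎

In the proof above, only a few voters are left out. We can also force a constant fraction of the electorate to be left out, if in the first case we only ask that everyone be represented.

**Theorem 5.** *Fix $\varepsilon>0$. It is $\Sigma_2^p$-hard to distinguish between the following cases:*

1. *some core stable committee represents all voters;*
2. *every EJR committee represents at most $(2\sqrt2-2+\varepsilon)n$ voters.*

*Proof.* Pad $\mathcal B$ so that its order is at least $2$. The first gadget is $G(\mathcal B,h)$ with $h=\sigma+1$ and weight $w$. Let $k=cw$, where the integer $c$ is large and depends only on $\varepsilon$. Set
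$$\kappa=1-1/\sqrt2,\qquad K=\lfloor\kappa k\rfloor,\qquad s=k-w-K.$$
The second gadget has $K$ blocks and is built from $\mathcal M_s$ padded to order $2$. Its weight is $2K+1$.

Let $q=k(\rho+ha+K)$, and add $m=(k-w-2K-1)q+ha+K-\rho$ outside voters, so that $n=kq$. We split them as evenly as possible into $s$ groups. The $i$-th group approves only the $i$-th switch of the second gadget.

In a yes-instance, we close the first gadget with $w-1$ candidates and the second with $1+K+s$ candidates. This uses exactly $k$ seats. Both gadgets have order at least $2$, so all their voters are represented. The ballot of every outside voter is contained in the committee. Thus everyone is represented, and the committee is core stable by Lemma 4.

In a no-instance, an EJR committee has at most $k-w=K+s$ seats left for the second gadget. By Lemma 3(1), at least $K+1$ of these go to its filler and local candidates, so some switch is omitted. By Lemma 3(2), in fact at least $2K+1$ seats go to these candidates. So at least $K$ switches are omitted, and the fraction of unrepresented voters is at least
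$$\frac Kn\Bigl(\frac ms-1\Bigr)\ge\frac{K}{k-K}\Bigl(1-\frac{2K+w+2}{k}\Bigr)-\frac1k.$$
As $c$ grows, the right-hand side tends to $\kappa(1-2\kappa)/(1-\kappa)=3-2\sqrt2$, uniformly in $w$. ∎

By comparison, the number of represented voters can be maximized exactly under JR with an NP oracle, since a committee that maximizes it provides JR (Aziz et al., 2017). Under EJR, such an oracle suffices for a $3/4$-approximation: run the Greedy Justified Candidate Rule and complete its output optimally (Brill and Peters, 2024).

### 6.3 Stronger Axioms

Every committee that we constructed is core stable, while our arguments about all other committees use only EJR. The hardness proofs of Theorems 1–5 therefore go through when EJR is replaced by any axiom that follows from core stability and implies EJR. One example is full justified representation (FJR; Peters et al., 2021). Another is core stability itself, which can always be satisfied (Becker et al., 2026). Violations of both axioms have short certificates, so the proof of Proposition 1 applies as well.

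**Corollary 1.** *Winner determination is $\Theta_3^p$-complete for the utilitarian and egalitarian rules defined by FJR, and for those defined by core stability.*

## 7 Related Work

The closest earlier result is that of Elkind et al. (2022), who show that the utilitarian JR rule is NP-hard to approximate within a factor of $k^{1/2-\varepsilon}$. Theorem 3 sharpens this factor to $(1-o(1))\sqrt k/2$ and, for EJR, replaces NP by $\Sigma_2^p$. Their result holds already for $n=2k$, whereas ours needs many more voters.

Dong (2026) proves that it is NP-hard to find a Pareto optimal JR committee. Ai and Tao (2026) show that existence is $\Sigma_2^p$-complete for average justified representation and $\Theta_2^p$-complete for strong justified representation. Unlike EJR, those two axioms may be unsatisfiable. Among classical voting rules, those of Dodgson and Kemeny have $\Theta_2^p$-complete winner problems (Hemaspaandra et al., 1997, 2005).

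Several ingredients of our proofs are borrowed.

- The use of bicliques, and of $\ell-1$ candidates that leave a voter one representative short, comes from the coNP-hardness proof of Aziz et al. (2017).
- Gadgets of order $1$ resemble the set cover reduction of Elkind et al. (2023).
- The no-instances of Theorem 3 behave like the example of Lackner and Skowron (2020), in which one party of size $n/\sqrt k$ faces many parties of size $n/k$.
- Succinct covering problems at the second level of the hierarchy were studied by Umans (1999). Lemma 1 composes the standard reductions from satisfiability to clique (Karp, 1972) and from clique to biclique (Johnson, 1987).
- Lemma 2(2) uses the characterization of the classes $\Theta_i^p$ by counting and comparison (Lukasiewicz and Malizia, 2017).

## 8 Conclusions

| Rule | Winner determination | Approximation (fixed $\varepsilon>0$) |
|---|---|---|
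| utilitarian JR | $\Theta_2^p$-complete | ratio $(1+k^{\varepsilon-1})\gamma_k$ is NP-hard |
| utilitarian EJR | $\Theta_3^p$-complete | ratio $(1+k^{\varepsilon-1})\gamma_k$ is $\Sigma_2^p$-hard |
| egalitarian JR | in $\Theta_2^p$ | not studied here |
| egalitarian EJR | $\Theta_3^p$-complete | $0$ versus $k^{1/2-\varepsilon}$ is $\Sigma_2^p$-hard |

*Table 1. Summary of the results. The ratio $\gamma_k$ is achievable in polynomial time for both utilitarian rules.*

We have classified three of the four rules proposed by Aziz et al. For the utilitarian rules, we have also located the limit of efficient approximation up to a factor of $1+k^{\varepsilon-1}$.

Some questions remain. Computing an optimal committee for the egalitarian JR rule is NP-hard, since it tells us whether the ballots have a hitting set of size $k$. We do not know whether its winner problem is $\Theta_2^p$-complete. We also do not know whether the exponent $1/2$ in Theorem 4 is optimal. Finally, the best ratio achievable with an NP oracle for the number of represented voters under EJR lies between $3/4$ and $2\sqrt2-2$, unless the hierarchy collapses. It would be interesting to find its value.
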